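\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,geometry,enumitem,natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ft}{^{\mathrm{ft}}}
\newcommand{\db}{\overline{\delta}_n}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\eop}{\hfill$\square$}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Minimax rates in partial heteroscedastic deconvolution regression without monotonicity conditions on the errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

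\begin{abstract}
\noindent We study regression at a point when some covariates are exact and the others carry errors whose known laws vary between observations. For arbitrary error laws, we construct an estimator whose rate is given by one integral of the characteristic functions. With one contaminated covariate, this rate is minimax for every array of errors with bounded variances as soon as it is at least as fast as $n^{-1/4}$, and the exponent $1/4$ cannot be lowered. At all speeds, the rate is minimax for several large families of errors, which allow oscillating characteristic functions and arbitrary bounded Gaussian covariance matrices. Under the hypotheses of Thiam (2026), it is strictly faster than the rate stated there to be optimal. We also give an estimator that adapts to anisotropic smoothness, and we identify the cost of adaptation.
\end{abstract}

\section{Introduction}\label{intro}

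Regression data often combine covariates that are recorded exactly with covariates that are seen only through a noisy proxy. When the noise has a single known law, whose characteristic function decays at a polynomial or exponential speed, the attainable accuracy is well understood. See \citet{F91} for densities, \citet{FT93} for regression, and \citet{SBS20} for regression with additional error-free covariates. Adaptive regression estimators were given by \citet{CT07} and \citet{CHPR17}. The latter treat pointwise risk and anisotropic H\"older classes, for identically distributed ordinary smooth errors. \citet{HM07} and \citet{BG21} estimate densities when the characteristic function has a prescribed pattern of zeros. For errors whose law changes with the observation, the reference results are those of \citet{DM07,DM08}. Their optimality theory requires the modulus of each characteristic function to lie between two comparable decreasing functions.

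We work with the model
\begin{equation}\label{model}
Y_j=r(X_j,T_j)+\varepsilon_j,\qquad W_j=T_j+U_j,\qquad \Eb(\varepsilon_j\mid X_j,T_j)=0,\qquad 1\le j\le n,
\end{equation}
in which $(X_j,W_j,Y_j)$ is observed. Here $Z_j=(X_j,T_j)\in\R^p\times\R^q$, with $p\ge0$, $q\ge1$ and $d=p+q$. The pairs $(Z_j,Y_j)$ are independent with common law $P$. The errors $U_j$ are independent of each other and of these pairs. They have known laws $\mu_j$, which may depend on $n$ and need not have densities, and characteristic functions $\phi_j$.

\citet{T26} considered $p=q=1$, with $X$ and $T$ independent, under the error conditions of Delaigle and Meister. He assumed that the design density $f$ and the product $rf$ have smoothness $\beta$. His Theorem 2 bounds the squared error of a kernel estimator by $a_n^{1-2\beta}$ in probability, where $a_n$ is determined by \eqref{an} below, and states that no estimator does better. We show that the second statement is incorrect, and we find the minimax rate. Our main purpose, however, is to find that rate without monotonicity conditions on the $\phi_j$.

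Write frequencies as $v=(\xi,\omega)\in\R^p\times\R^q$. For $a\in(0,\infty)^d$, put $Q_a=\prod_i[-a_i,a_i]$ and
\begin{equation}\label{V}
S_n(\omega)=\sum_{j=1}^n|\phi_j(\omega)|^2,\qquad V_n(a)=\int_{Q_a}\frac{dv}{1+S_n(\omega)}.
\end{equation}
If $r$ has smoothness $s_i$ in the $i$th coordinate, our rate is the solution $\delta$ of
\[
V_n(\delta^{-1/s_1},\dots,\delta^{-1/s_d})=\delta^2 .
\]
Integrals like $V_n$ are familiar as variance bounds. The point of this paper is that $V_n$ also gives the lower bound, even when it is dominated by many narrow regions where $S_n$ is small. As in \citet{F91} and \citet{DM08}, we perturb a heavy-tailed density and bound a $\chi^2$ distance in the Fourier domain. We take the Fourier transform of the perturbation to be roughly $1/(1+S_n)$ on $Q_a$, which is the hardest direction in the sense of \citet{DL91}. This transform is nonnegative, so the perturbation peaks at the point of estimation and its H\"older norm is controlled whatever the shape of $S_n$. We also let the design spread out with $n$, so that narrow features of $S_n$ are resolved.

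We now define the estimator. Let $g\ft(v)=\int e^{iv\cdot z}g(z)dz$, and call the support of $g\ft$ the spectrum of $g$. Products, quotients and powers of vectors are taken coordinatewise. For a real Schwartz function $\psi$ with compact spectrum, set
\begin{equation}\label{psij}
\psi_j(z)=\frac1{(2\pi)^d}\int e^{-iv\cdot z}\,\psi\ft(v)\,\frac{\phi_j(\omega)}{1+S_n(\omega)}\,dv .
\end{equation}
These are the weights of \citet{DM07} with a ridge term, a device studied by \citet{HM07}. Here the ridge equals $1$ and needs no tuning.

Let $L$ be a Schwartz probability density that is positive on $[-1,1]^d$ and has spectrum in $[-1/2,1/2]^d$. The normalized square of the Fourier transform of a narrow, even, nonnegative bump is an example. Put $L_a(z)=a_1\cdots a_dL(az)$. For an integer $m\ge2$, let $\Phi(u)$ be the vector of monomials $u^k$, $k\in\{0,\dots,m\}^d$, with the constant first. Each entry of
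\[
\bM=\Eb\big[L_a(Z)\Phi(aZ)\Phi(aZ)^\top\big],\qquad \bN=\Eb\big[YL_a(Z)\Phi(aZ)\big]
\]
has the form $\Eb[Y^\iota\psi(Z)]$, with $\iota\in\{0,1\}$ and $\psi$ of spectrum in $Q_a$. Replacing it by $\sum_jY_j^\iota\psi_j(X_j,W_j)$ gives $\widehat\bM$ and $\widehat\bN$. With $[x]_B=\max\{-B,\min(x,B)\}$, define
\begin{equation}\label{estim}
\widehat r_n=\big[\text{first coordinate of }\widehat\bM^{-1}\widehat\bN\big]_B ,
\end{equation}
and $\widehat r_n=0$ if $\widehat\bM$ is singular. This estimates $r(0)$. The idea of deconvolving the normal equations of a local polynomial fit is due to \citet{DFC09}.

Section~\ref{res} states the results, Section~\ref{ex} computes the rate in three examples, and Section~\ref{proofs} contains the proofs.

\section{Assumptions and main results}\label{res}

After a translation, the point of interest is $0$. Fix $m\ge2$, $\varrho\in(0,1]$ and $B\ge2(2\pi)^d$. Put $D=[-\varrho,\varrho]^d$ and $\mathcal S=[1/m,m]^d$. For $s\in\mathcal S$, let $l_i=\lceil s_i\rceil-1$. We write $\|g\|_{s,E}$ for the least $H$ such that, within the set $E$ and for every $i$,
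\[
|\partial_i^lg|\le H\quad(0\le l\le l_i),\qquad |\partial_i^{l_i}g(z+te_i)-\partial_i^{l_i}g(z)|\le H|t|^{s_i-l_i}.
\]
The class $\cP(s)$ consists of the laws $P$ with the following properties.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} $Z$ has a density $f$, and $f\ge1/B$ on $D$.
\item\label{A2} $f(z)\{1+\Eb(Y^2\mid Z=z)\}\le B$ on $\R^d$.
\item\label{A3} $\|r\|_{s,D}\le B$.
\end{enumerate}
Assumption \ref{A2} is condition (B3) of \citet{T26}. The covariates may be dependent, and $f$ need not be continuous. The minimax risk is
\[
\cR_n(s)=\inf_{\widetilde r}\sup_{P\in\cP(s)}\Eb|\widetilde r-r(0)|^2 .
\]
For $\lambda\ge1$, define
\[
\delta_n(s,\lambda)=\inf\{\delta\in(0,1]:\lambda V_n(\delta^{-1/s})\le\delta^2\},\qquad \delta_n(s)=\delta_n(s,1),
\]
with $\inf\emptyset=1$. The map $\delta\mapsto V_n(\delta^{-1/s})$ is positive, continuous and decreasing. Hence $\delta_n(s,\lambda)>0$ and
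\begin{equation}\label{balance}
\lambda V_n(\delta^{-1/s})\ge\delta^2\ \text{ for }\delta\le\delta_n(s,\lambda),\quad\text{with equality if }\delta=\delta_n(s,\lambda)<1 .
\end{equation}

Some lower bounds use \emph{any one} of the next three conditions, whose constants do not depend on $j$ or $n$. We call the errors tight if $\Pb(|U_j|\le A_0)\ge1/A_0$ for all $j$.
\begin{enumerate}[label=(\textbf{E\arabic*})]
\item\label{E1} $q=1$ and the errors are tight. There are nonnegative nonincreasing functions $\underline\varphi_j,\overline\varphi_j$ and constants $\omega_0\ge0$, $c_1>0$, $c_2\ge1$ such that $|\phi_j|\ge\underline\varphi_j(\omega_0)$ on $[0,\omega_0]$,
\[
\underline\varphi_j\le|\phi_j|\le\overline\varphi_j\ \text{ and }\ |\phi_j'|\le\overline\varphi_j\ \text{ on }(\omega_0,\infty),\qquad \underline\varphi_j(\omega)\ge c_1\overline\varphi_j(c_2\omega)\ \text{ for }\omega>0 .
\]
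\item\label{E2} $q=1$, the errors are tight, the $\phi_j$ are continuously differentiable, and
\[
\textstyle\sum_j|\phi_j'(\omega)|^2\le A_0(1+|\omega|)^{4s_d}\{1+S_n(\omega)\}\quad\text{for all }\omega .
\]
\item\label{E3} $q$ is arbitrary and $U_j=\Gamma_j\zeta_j$. The $\Gamma_j$ are $q\times q$ matrices of norm at most $A_0$, possibly singular. The coordinates of $\zeta_j$ are independent, and each is standard normal, Laplace or exponential.
\end{enumerate}
Condition \ref{E1} restates (C1)--(C5) of \citet{T26}. Condition \ref{E2} involves no monotonicity and allows every $\phi_j$ to have zeros. If $s_d\ge1/2$, it holds for all centered infinitely divisible errors with bounded variances, since Kolmogorov's formula gives $|\phi_j'(\omega)|\le\var(U_j)|\omega\phi_j(\omega)|$.

Below, $c$ and $C$ denote positive constants that depend only on $d,m,\varrho,B$, the kernels, and the constants of the error condition in force, if there is one. When $q=1$, we write $\Sigma_n=\sum_j\var(U_j)$.

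\begin{theorem}\label{main}
Let $n\ge1$ and $s\in\mathcal S$.
\begin{enumerate}
\item For arbitrary error laws, the estimator \eqref{estim} with $a=\delta_n(s)^{-1/s}$ satisfies
\[
\sup_{P\in\cP(s)}\Eb|\widehat r_n-r(0)|^2\le C\delta_n(s)^2 .
\]
\item If $q=1$, then for arbitrary error laws with finite variances,
\[
\cR_n(s)\ge c\min\{\delta_n(s)^2,(1+\Sigma_n)^{-1/2}\}.
\]
\item Under any one of \ref{E1}--\ref{E3}, $\ \cR_n(s)\ge c\,\delta_n(s)^2$.
\end{enumerate}
In parts 2 and 3, the squared error of any estimator is at least the stated bound with probability at least $1/4$, under some $P\in\cP(s)$.
\end{theorem}

For $q=1$ and bounded variances, parts 1 and 2 give
\begin{equation}\label{univ}
\min\{\cR_n(s)^{1/2},n^{-1/4}\}\asymp\min\{\delta_n(s),n^{-1/4}\},
\end{equation}
with no condition on the characteristic functions. The next result, with $\beta$ large, shows that \eqref{univ} becomes false if $1/4$ is replaced by any smaller number.

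\begin{proposition}\label{unif}
Let $q=1$, $s=(\beta,\dots,\beta)$, and let every $U_j$ be uniform on $[0,1]$. Then, as $n\to\infty$,
\[
\delta_n(s)\asymp n^{-\beta/(4\beta+2p+4)},\qquad\text{whereas}\qquad\cR_n(s)^{1/2}\le Cn^{-\beta/(4\beta+2p+3)} .
\]
\end{proposition}

We now compare Theorem~\ref{main} with Theorem 2 of \citet{T26}. In his class $\mathcal F$, the covariates $X$ and $T$ are real and independent, the functions $r$, $f$ and $\Eb(Y^2\mid Z=\cdot)f$ are uniformly bounded, and $f(0)$ is bounded below. The functions $f$ and $rf$ are integrable together with their Fourier transforms, and have bounded derivatives of order $\beta$ on a rectangle. We take $0$ to be interior to this rectangle, and we read the derivative bound as a H\"older condition when $\beta$ is not an integer. His theorem assumes \ref{E1}, $\beta>1/2$, and a sequence $a_n\to\infty$ with
\begin{equation}\label{an}
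\overline S_n(a_n)\asymp a_n^{1+2\beta},\qquad\text{where }\overline S_n=\textstyle\sum_j\overline\varphi_j^{\,2}.
\end{equation}

\begin{corollary}\label{cor}
Under these hypotheses, for $s=(\beta,\beta)$, suitable $m,\varrho,B$, and all large $n$,
\[
\sup_{\mathcal F}\Eb|\widehat r_n-r(0)|^2\le C\delta_n(s)^2=O\big(a_n^{1-2\beta}\cdot a_n^{-1/(\beta+1)}\big).
\]
If the upper bounds defining $\mathcal F$ are large enough and the lower bound on $f(0)$ is at most $\pi^{-2}$, the minimax risk over $\mathcal F$ is of order $\delta_n(s)^2$.
\end{corollary}

Thus the lower bound of order $a_n^{1-2\beta}$ stated in \citet{T26} fails for every error sequence covered by that theorem. In its proof, the two regression functions differ at the origin by a multiple of $a_n^{-\beta}$. The separation constant defined there is therefore a multiple of $\inf_na_n^{-1}=0$.

The estimator \eqref{estim} depends on $s$, and \citet{T26} leaves data-driven tuning open. To remove this dependence, put
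\[
\eta_n=\delta_n\big((m,\dots,m)\big),\qquad\Lambda_n=\log(e/\eta_n),\qquad\db(s)=\delta_n(s,\Lambda_n),\qquad\sigma_a=\{\Lambda_nV_n(a)\}^{1/2}.
\]
Let $K$ be the $d$-fold product of a kernel whose Fourier transform is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$ and vanishes off $[-1,1]$. Put $K_a(z)=a_1\cdots a_dK(az)$. Let $\mathcal A$ be the set of vectors whose entries are powers of $2$ in $[1,\eta_n^{-m}]$, and let $\mathcal G=D\cap\eta_n^{m+1}\mathbb Z^d$. For $\iota\in\{0,1\}$, $a\in\mathcal A$ and $z\in\mathcal G$, take $\psi=K_a(z-\cdot)$ in \eqref{psij}, and let $\widehat F(\iota,a,z)$ be
\[
\sum_{j=1}^n\big[Y_j^\iota\psi_j(X_j,W_j)\big]_{\sigma_a/\Lambda_n}
\]
rounded down to a multiple of $\sigma_a$. A law with design density $f$ and regression function $r$ is said to fit the data if
\begin{equation}\label{fit}
|\widehat F(\iota,a,z)-K_a*(r^\iota f)(z)|\le\{3B+d(2m+1)+3\}\sigma_a\quad\text{for all }(\iota,a,z).
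\end{equation}
Among the pairs $(s,P)$ such that $s\in\mathcal S$ and $P\in\cP(s)$ fits the data, choose one for which $\db(s)$ is at most twice its infimum. Let $\check r_n$ be the regression function of the chosen law, or $0$ if there is no such pair. The array $\widehat F$ takes finitely many values, so any fixed rule of choice is measurable.

Selecting the smoothest model compatible with the data follows \citet{L90} and \citet{N00}. Bounding the summands to obtain exponential deviations from two moments is a standard device; see \citet{C12}.

\begin{theorem}\label{adapt}
\begin{enumerate}
\item For arbitrary error laws, all $n$ and all $s\in\mathcal S$,
\[
\sup_{P\in\cP(s)}\Eb\sup_{z\in D/2}|\check r_n(z)-r(z)|^2\le C\,\db(s)^2 .
\]
\item Let $p\ge1$. Assume either one of \ref{E1}--\ref{E3}, or that $q=1$ and $\db(s)^4(1+\Sigma_n)\le1$.
\begin{enumerate}
\item Every estimator satisfies $\sup_{\cP(s)}\Eb\sup_{D/2}|\widetilde r-r|^2\ge c\,\db(s)^2$.
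\item Suppose that $\eta_n\to0$, and let $s'\in\mathcal S$ satisfy $s_i'>s_i$ for all $i$. If
$\sup_{\cP(s')}\Eb|\widetilde r_n-r(0)|^2=O(\db(s')^2)$, then
\[
\liminf_{n\to\infty}\ \db(s)^{-2}\sup_{\cP(s)}\Eb|\widetilde r_n-r(0)|^2>0 .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

Under the conditions of part 2, $\db(s)$ is therefore both the minimax rate in supremum norm and the adaptive rate at a point. The factor $\Lambda_n$ is of order $\log\{e/\db(s)\}$, which can be much smaller than $\log n$.

\section{Examples}\label{ex}

In this section $s=(\beta,\dots,\beta)$, and $V_n(a)$ stands for $V_n(a,\dots,a)$.

\paragraph{Laplace and normal errors.}
Let $p=q=1$ and $\var(U_j)=\sigma^2(1+j/n)$, as in the simulations of \citet{T26}. Condition \ref{E3} holds. For Laplace errors, $V_n(a)\asymp a^6/n$ when $1\le a\le n^{1/4}$. For normal errors, $V_n(c\sqrt{\log n})\le n^{-1/2}$ and $V_n(C\sqrt{\log n})\ge1$ for large $n$. This gives the following squared rates.
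\begin{center}
\begin{tabular}{lccc}
\hline
& \citet{T26} & Minimax & Adaptive\\
\hline
Laplace & $n^{-(2\beta-1)/(2\beta+5)}$ & $n^{-\beta/(\beta+3)}$ & $(n/\log n)^{-\beta/(\beta+3)}$\\
Normal & $(\log n)^{1/2-\beta}$ & $(\log n)^{-\beta}$ & $(\log n)^{-\beta}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Two uniform laws.}
Let $q=1$ and $\beta\ge1/2$. Suppose that half of the errors are uniform on $[-1,1]$ and half on $[-\sqrt2,\sqrt2]$. Diophantine effects of this kind are known in periodic white noise models \citep{JR04,DP06}. Let $d_k$ be the distance from $k\sqrt2$ to $\mathbb Z$. For $k\ge1$ and $|u|\le\pi/2$,
\[
S_n(\pi k+u)\asymp nk^{-2}(u^2+d_k^2).
\]
Since $d_k\ge c/k$, we have $S_n(\omega)\ge cn(1+|\omega|)^{-4}$. Also $|\phi_j'(\omega)|\le C/(1+|\omega|)$, so \ref{E2} holds, although \ref{E1} fails. The classical estimate $\sum_{k\le N}1/d_k\asymp N\log N$ gives, for large $a\le n^{1/4}$,
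\[
V_n(a)\asymp\frac{a^p}n\sum_{k\le a}\frac{k^2}{d_k}\asymp\frac{a^{p+3}\log a}n .
\]
Hence $\cR_n(s)\asymp(n/\log n)^{-2\beta/(2\beta+p+3)}$. The logarithm appears even though $\beta$ is known. Neither the upper nor the lower monotone envelope of $S_n$ yields this rate.

\paragraph{Normal errors with varying directions.}
Let $q=2$ and $U_j=\zeta_j(\cos\theta_j,\sin\theta_j)$, with $\zeta_j$ standard normal. Let $\theta_j$ be the $j/n$ quantile of the density proportional to $\sin^\gamma\theta$ on $[0,\pi]$, where $\gamma\ge0$. Condition \ref{E3} holds. For $\omega=u(-\sin\vartheta,\cos\vartheta)$ we have $|\phi_j(\omega)|^2=\exp\{-u^2\sin^2(\theta_j-\vartheta)\}$. As a function of $\theta_j$, this has total variation at most $2$, so $S_n$ differs from $n$ times its mean under that density by at most $2$. Consequently
\[
1+S_n(\omega)\asymp1+nu^{-1}(|\sin\vartheta|+1/u)^\gamma,\qquad u\ge1 .
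\]
For $2\le a\le n^{1/(1+\gamma)}$, polar integration shows that $na^{-p}V_n(a)$ is of order $a^3$, $a^3\log a$ or $a^{2+\gamma}$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Therefore
\[
\cR_n(s)\asymp\begin{cases}n^{-2\beta/(2\beta+p+3)},&\gamma<1,\\(n/\log n)^{-2\beta/(2\beta+p+3)},&\gamma=1,\\n^{-2\beta/(2\beta+p+2+\gamma)},&\gamma>1.\end{cases}
\]
The rate is polynomial, although every observation carries a normal error of unit variance.

\subsection*{Conclusion}
The integral \eqref{V} bounds the risk for all error laws, and it determines the minimax rate well beyond monotone characteristic functions. Proposition~\ref{unif} shows that it does not always do so, and we do not determine the rate in the remaining cases. The lower bounds under \ref{E1} and \ref{E3} use bounded responses and a fixed smooth design. The other lower bounds use rare large responses, which \ref{A2} permits, so they need not carry over to classes with bounded $Y$ or globally bounded $r$. Finally, $\check r_n$ requires $m,\varrho,B$ to be known, and we make no claim about its computational cost.

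\section{Proofs}\label{proofs}

Fix a smooth function $\chi:\R^d\to[0,1]$ that equals $1$ on $D/2$ and is supported in the interior of $D$. For $P\in\cP(s)$ we have $\|\chi r\|_{s,\R^d}\le C$. Moreover, \ref{A2} gives $\|r^\iota f\|_\infty\le B$ and $\|r^\iota f\|_2^2\le B$ for $\iota\in\{0,1\}$.

\begin{lemma}\label{ridge}
Let $\psi$ be a real Schwartz function with spectrum in $Q_a$, and let $\Xi_j=Y_j^\iota\psi_j(X_j,W_j)$. Under \ref{A2},
\[
\Big|\sum_j\Eb\Xi_j-\Eb[Y^\iota\psi(Z)]\Big|^2+\sum_j\Eb\Xi_j^2\le B\|\psi\ft\|_\infty^2V_n(a).
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{ridge}}
The $\psi_j$ are real, by Hermitian symmetry. Define $\psi_0$ by $\psi_0\ft=\psi\ft/(1+S_n)$. Averaging over $U_j$ multiplies the integrand of \eqref{psij} by $\overline{\phi_j(\omega)}$. Hence $\sum_{j\ge1}\Eb\psi_j(x,t+U_j)=(\psi-\psi_0)(x,t)$, and the squared bias is $|\int\psi_0r^\iota f|^2\le B\|\psi_0\|_2^2$. Conditioning on $U_j$ and using \ref{A2} gives $\Eb\Xi_j^2\le B\|\psi_j\|_2^2$. By Parseval's identity,
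\[
\sum_{j=0}^n\|\psi_j\|_2^2=(2\pi)^{-d}\int\frac{|\psi\ft|^2}{1+S_n}\,dv\le\|\psi\ft\|_\infty^2V_n(a).
\]
\eop

\begin{lemma}\label{approx}
Let $\|g\|_{s,\R^d}\le1$, $a\in(0,\infty)^d$ and $\gamma=\max_ia_i^{-s_i}$. Then $\|K_a*g-g\|_\infty\le C\gamma$. There is also a vector $\theta$, with first coordinate $g(0)$ and $|\theta|\le C$, such that
\[
|g(u/a)-\theta^\top\Phi(u)|\le C\gamma\prod_i(1+|u_i|)^m,\qquad u\in\R^d .
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{approx}}
Taylor's formula of order $l_i$ in the $i$th variable has remainder at most $|t|^{s_i}$ at step $t$. We use the operator identity $1-I_1\cdots I_d=\sum_iI_1\cdots I_{i-1}(1-I_i)$ twice.

First let $I_i$ be convolution with the $i$th factor of $K_a$. It is bounded on $L_\infty$ and reproduces polynomials, so $\|(1-I_i)g\|_\infty\le C\gamma$. This gives the first claim.

Next let $I_i$ be Lagrange interpolation in $u_i$ at $0,1,\dots,m$, and put $\theta^\top\Phi=I_1\cdots I_d\{g(\cdot/a)\}$. The coefficients are bounded, and the origin is a node. Since $I_i$ reproduces the Taylor polynomial at $u_i=0$, we have $|(1-I_i)\{g(\cdot/a)\}|\le C\gamma(1+|u_i|)^m$, uniformly in the other variables. Each further operator $I_k$ contributes a factor $C(1+|u_k|)^m$. \eop

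\bigskip
All our lower bounds come from one condition. For $\ell\ge1$, put
\[
S_{n,\ell}(\omega)=\sum_{j=1}^n\sum_{k\in\{0,1\}^q}\ell^{-2|k|}\int_{(-1,1)^q}|(\partial^k\phi_j)(\omega+u/\ell)|^2du .
\]
The derivatives are weak derivatives, and $S_{n,\ell}(\omega)=\infty$ if they do not all exist as square integrable functions on the cube concerned. The function $S_{n,\ell}$ is even. Given $s$ and $A\ge1$, we call $\delta\in(0,1]$ \emph{regular} if there is $\ell\ge1$ such that, with $a=\delta^{-1/s}$,
\begin{equation}\label{reg}
\ell^q\le\delta^{-2},\qquad\min_j\Pb(|U_j|\le A\ell)\ge\frac1A,\qquad V_n(a)\le A\int_{Q_{Aa}}\frac{dv}{1+S_{n,\ell}(\omega)} .
\end{equation}
Known constants may first be subtracted from the $U_j$, since this changes neither $S_n$ nor the statistical experiment.

\begin{lemma}\label{regular}
For some $A\le C$, every $\delta\in(0,1]$ is regular under any one of \ref{E1}--\ref{E3}. If $q=1$, every $\delta\le(1+\Sigma_n)^{-1/4}$ is regular, with an absolute constant $A$.
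\end{lemma}

\subsection*{Proof of Lemma \ref{regular}}
Under \ref{E1}, take $\ell=1$. For $u>\omega_0$,
\begin{equation}\label{env}
\min_{|\omega|\le u}S_n(\omega)\ge c_1^2\,\overline S_n(c_2u),
\end{equation}
while $S_{n,1}(\omega)\le4\overline S_n(c_2u)$ for $|\omega|\ge c_2u+1$. Take $u=a_d+\omega_0$ and $A\ge2c_2(1+\omega_0)+2$. Then $1+S_{n,1}\le C(1+\min_{Q_a}S_n)$ on at least half of $Q_{Aa}$. This gives \eqref{reg} after increasing $A$.

Under \ref{E3}, take $\ell=1$ again. Tightness follows from Markov's inequality. Each of the three standard characteristic functions $\varphi$ satisfies $|\varphi^{(l)}(2t+u)|\le C|\varphi(t)|$ for $l\le q$, $t\in\R$ and $|u|\le A_0\sqrt q$. The chain rule gives $S_{n,1}(2\omega)\le CS_n(\omega)$, and \eqref{reg} follows by a change of variable.

Under \ref{E2}, take $\ell=\delta^{-2}=a_d^{2s_d}$. For the last assertion, center the errors and take $\ell=(1+\Sigma_n)^{1/2}$. In that case $\Pb(|U_j|\le2\ell)\ge3/4$ and $|\phi_j'|^2\le\var(U_j)$. In both cases,
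\[
\textstyle\sum_j|\phi_j'(\omega)|^2\le C\ell^2\{1+S_n(\omega)\},\qquad|\omega|\le a_d+1 .
\]
The Cauchy--Schwarz inequality gives $|\{\log(1+S_n)\}'|\le C\ell$ on this interval. Thus $1+S_n$ changes by a bounded factor over a distance $1/\ell$. It follows that $S_{n,\ell}\le C(1+S_n)$ on $[-a_d,a_d]$, which gives \eqref{reg}. \eop

\begin{lemma}\label{hyp}
Let $\lambda\ge1$, let $\delta\le\delta_n(s,\lambda)$ be regular, and put $b=A\delta^{-1/s}$. For $0<\tau\le c$, the class $\cP(s)$ contains a law $P_\circ$ with regression function $0$ and laws $P_y$, $y\in D$, with regression functions $r_y$, such that
\[
r_y(y)\ge c\tau\delta,\qquad\Eb_\circ\Big(\frac{d\Pb_y}{d\Pb_\circ}\Big)^2\le\exp(C\tau^2\lambda).
\]
Here $\Pb_y$ and $\Pb_\circ$ are the laws of the observed sample, and the constants may depend on $A$. If $p\ge1$, then also $r_y(y+\pi ke_1/b_1)=0$ for all integers $k\ne0$.
\end{lemma}

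\subsection*{Proof of Lemma \ref{hyp}}
\emph{Construction.} Let $V^*=\int_{Q_b}dv/(1+S_{n,\ell})$. By \eqref{balance} and \eqref{reg}, $V^*\ge\delta^2/(A\lambda)$. Put
\[
\alpha(v)=\frac{\mathbf 1_{Q_b}(v)}{V^*\{1+S_{n,\ell}(\omega)\}},\qquad G(z)=\int e^{-iv\cdot z}\alpha(v)\,dv .
\]
Since $\alpha$ is an even probability density on $Q_b$, the function $G$ is real, $G(0)=1$, and $|\partial^kG|\le b^k$ for every multi-index $k$. Let $w(z)=\pi^{-d}\prod_i(1+z_i^2)^{-1}$, and set
\[
w^\ell(x,t)=w(x,t/\ell),\quad L^\ell(x,t)=L(x,t/\ell),\quad g_y=\tau\delta L^\ell\,G(\cdot-y),\quad R=(2\ell^q)^{1/2}.
\]
We have $L\le Cw$ and $R\delta\le\sqrt2$, so $R|g_y|\le w^\ell$ for small $\tau$. Under $P_y$, let $Y$ take the values $0$ and $\pm R$, and let $(Z,Y)$ have density
\[
\tfrac12w(z)\ \text{ at }Y=0,\qquad\frac{w^\ell(z)\pm Rg_y(z)}{2R^2}\ \text{ at }Y=\pm R .
\]
The total mass is $1/2+\ell^q/R^2=1$. Define $P_\circ$ in the same way with $0$ in place of $g_y$. Then
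\[
f=w/2+w^\ell/R^2,\qquad\Eb(Y^2\mid Z=\cdot)f=w^\ell,\qquad r_y=g_y/f .
\]
Assumptions \ref{A1} and \ref{A2} hold because $B\ge2(2\pi)^d$. On $D$, the function $L^\ell/f$ is bounded below and has bounded derivatives of each order, uniformly in $\ell$. Hence $r_y(y)\ge c\tau\delta$ and
\[
\|r_y\|_{s,D}\le C\tau\delta\max_ib_i^{s_i}\le C\tau,
\]
which gives \ref{A3} for small $\tau$. If $p\ge1$, the first marginal of $\alpha$ is uniform, so $G(te_1)=\sin(b_1t)/(b_1t)$. This proves the last assertion of the lemma.

\emph{Likelihood ratio.} Let $*\mu_j$ denote convolution in the variable $t$. The second moment of the likelihood ratio equals $\prod_j(1+\kappa_j)$, where
\[
\kappa_j=\int\frac{(g_y*\mu_j)^2}{w^\ell*\mu_j}\,dz .
\]
The second condition in \eqref{reg} gives $w^\ell*\mu_j\ge cw^\ell$. For $k\in\{0,1\}^d$, let $\mathcal D^k$ be $\partial^k$ with a factor $1/\ell$ for each derivative in a coordinate of $\omega$. Expanding the polynomial $1/w^\ell$ and using Parseval's identity, we get
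\[
\kappa_j\le C\sum_{k\in\{0,1\}^d}\|\mathcal D^k(\phi_jg_y\ft)\|_2^2 .
\]
Now
\[
\phi_jg_y\ft=\tau\delta\int\alpha(v)e^{iv\cdot y}H_{j,v}\,dv,\qquad H_{j,v}(\xi',\omega')=\ell^q\phi_j(\omega')L\ft\big(\xi'-\xi,\ell(\omega'-\omega)\big),
\]
and only those $v$ with $S_{n,\ell}(\omega)<\infty$ contribute. For fixed $(\xi',\omega')$, the integrand and its derivatives vanish unless $v$ lies in a box of volume $\ell^{-q}$. By the Cauchy--Schwarz inequality,
\[
\|\mathcal D^k(\phi_jg_y\ft)\|_2^2\le\tau^2\delta^2\ell^{-q}\int\alpha(v)^2\|\mathcal D^kH_{j,v}\|_2^2\,dv .
\]
Leibniz's rule gives $\sum_j\|\mathcal D^kH_{j,v}\|_2^2\le C\ell^qS_{n,\ell}(\omega)$. Therefore
\[
\sum_j\kappa_j\le C\tau^2\delta^2\int_{\{\alpha>0\}}\alpha^2S_{n,\ell}\,dv\le\frac{C\tau^2\delta^2}{V^*}\le C\tau^2\lambda .
\]
\eop

\bigskip
The last lemma compares two laws with different anisotropies and different, possibly discontinuous, designs. It uses information on $Q_a$ and $Q_b$ only. This matters because $V_n$ can be much larger on the smallest box that contains both.

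\begin{lemma}\label{stab}
Let $(f,r)$ and $(\tilde f,\tilde r)$ correspond to laws in $\cP(s)$ and $\cP(\tilde s)$. Let $\delta\in(0,1]$, $a\ge\delta^{-1/s}/2$ and $b\ge\delta^{-1/\tilde s}/2$. Suppose that, for both $F=f-\tilde f$ and $F=rf-\tilde r\tilde f$,
\[
|K_a*F|+|K_b*F|\le C_0\delta\quad\text{on }D .
\]
Then $|r-\tilde r|\le C\delta$ on $D/2$, where $C$ also depends on $C_0$.
\end{lemma}

\subsection*{Proof of Lemma \ref{stab}}
Put $\Delta=\chi r-\chi\tilde r$ and $H=\|\Delta\|_\infty\le2B$. We show that $H\le C\delta$.

\emph{Step 1: local averages.} We have
\[
\tilde f\Delta=\chi\,(rf-\tilde r\tilde f)-\chi r\,(f-\tilde f).
\]
Each term is a product $hF$, where $h$ is supported in $D$, $\|h\|_{s,\R^d}\le C$ and $\|F\|_\infty\le2B$. Let $h_1=K_{a/4}*h$. Lemma~\ref{approx} gives $\|h-h_1\|_\infty\le C\delta$. The function $K_{a/4}(z-\cdot)h_1$ has spectrum in $Q_{a/2}$, where $K_a\ft=1$. Hence
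\[
K_{a/4}*(h_1F)=K_{a/4}*\{h_1(K_a*F)\}.
\]
Also $|h_1(K_a*F)|\le|h||K_a*F|+C\delta\le C\delta$ on $\R^d$. It follows that $\|K_{a/4}*(\tilde f\Delta)\|_\infty\le C\delta$.

Let $N\ge1$ be chosen later, and put $\mathcal E=N^{2m}\delta+H/N$. The constants below do not depend on $N$. A box $I$ with sides $N/a_i$ satisfies $\|\mathbf 1_I-\mathbf 1_I(\cdot-z)\|_1\le2|I|\sum_ia_i|z_i|/N$. Thus $\|\mathbf 1_I-K_{a/4}*\mathbf 1_I\|_1\le C|I|/N$. This gives the first of the following bounds, and the second follows by symmetry:
\begin{equation}\label{cells}
\Big|\int_I\tilde f\Delta\Big|\le C\mathcal E|I|\ \text{ if $I$ has sides }N/a_i,\qquad
\Big|\int_If\Delta\Big|\le C\mathcal E|I|\ \text{ if $I$ has sides }N/b_i .
\end{equation}
Since $\Delta=0$ off $D$, we may now reset $f=\tilde f=1$ off $D$. Both functions then take values in $[1/B,B]$.

\emph{Step 2: splitting $\Delta$.} Let $\Pi_1$ and $\Pi_2$ be convolution with $K_{a/N^2}$ and $K_{b/N^2}$. Put $\Delta_1=\Pi_1\Delta$ and $\Delta_2=\Pi_2(1-\Pi_1)\Delta$. As in \citet{GL11}, we use the fact that these operators commute:
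\[
\Delta-\Delta_1-\Delta_2=(1-\Pi_2)(1-\Pi_1)(\chi r)-(1-\Pi_1)(1-\Pi_2)(\chi\tilde r).
\]
By Lemma~\ref{approx}, this is $O(N^{2m}\delta)$. Moreover $|\partial_i\Delta_1|\le Ca_iH/N^2$ and $|\partial_i\Delta_2|\le Cb_iH/N^2$.

\emph{Step 3: a Doeblin contraction.} Write $z=(z',z'')$, where $z'$ collects the coordinates with $a_i\le b_i$. Let $J=J'\times J''$ be any box with sides $N/\min(a_i,b_i)$. If one group of coordinates is empty, the corresponding factor is a single point. Fix $(z_0',z_0'')\in J$, and put $u_1(z'')=\Delta_1(z_0',z'')$ and $u_2(z')=\Delta_2(z',z_0'')$. By Step 2,
\[
\Delta(z',z'')=u_1(z'')+u_2(z')+O(\mathcal E)\quad\text{on }J .
\]
Given $z''\in J''$, choose a box $I''\subset J''$ that contains $z''$ and has sides $N/a_i$. The function $u_1$ oscillates by $O(\mathcal E)$ on $I''$. Applying \eqref{cells} to $I=J'\times I''$ gives
\begin{equation}\label{doeb}
u_1(z'')+\int u_2\,d\nu_{z''}=O(\mathcal E),
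\end{equation}
where $\nu_{z''}$ is the $z'$-marginal of the probability measure proportional to $\tilde f\mathbf 1_I$. Every $\nu_{z''}$ dominates $B^{-2}$ times the uniform law on $J'$. Therefore
\[
\osc_{J''}u_1\le(1-B^{-2})\osc_{J'}u_2+C\mathcal E .
\]
The second bound in \eqref{cells} gives the same inequality with the two oscillations exchanged. Both are thus $O(\mathcal E)$, and \eqref{doeb} yields $|\Delta|\le C\mathcal E$ on $J$. Since $J$ is arbitrary, $H\le C(N^{2m}\delta+H/N)$. Taking $N=2C+1$ completes the proof. \eop

\subsection*{Proof of Theorem \ref{main}}
For part 1, let $\delta=\delta_n(s)$. The loss is at most $4B^2$, so we may assume $\delta<1$. Then $V_n(a)=\delta^2$. The functions $\psi$ that define $\bM$ and $\bN$ satisfy $\|\psi\ft\|_\infty\le\|\psi\|_1\le C$. Lemma~\ref{ridge} gives
\begin{equation}\label{mse}
\Eb\|\widehat\bM-\bM\|^2+\Eb|\widehat\bN-\bN|^2\le C\delta^2 .
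\end{equation}
The rest of the argument uses only \eqref{mse} and $a=\delta^{-1/s}$.

Since $a_i\ge1$, \ref{A1} gives $\bM\succeq B^{-1}\int_DL\Phi\Phi^\top$. The least eigenvalue of $\bM$ is therefore at least a constant $c_0>0$. Let $\theta$ be given by Lemma~\ref{approx} for $\chi r$, so that its first coordinate is $r(0)$. Splitting $r=\chi r+(1-\chi)r$, we obtain
\[
|\bN-\bM\theta|\le C\delta\int L|\Phi|\prod_i(1+|u_i|)^m\,du+B\int_{\{u/a\notin D/2\}}L|\Phi|\,du\le C\delta ,
\]
because the last integral is at most $C(\min_ia_i)^{-m}\le C\delta$. On the event $\|\widehat\bM-\bM\|\le c_0/2$,
\[
|\widehat r_n-r(0)|\le|\widehat\bM^{-1}(\widehat\bN-\widehat\bM\theta)|\le C\big(|\widehat\bN-\bN|+\|\widehat\bM-\bM\|+\delta\big).
\]
By \eqref{mse}, the complementary event has probability at most $C\delta^2$. Part 1 follows.

For part 2, take $\delta=\min\{\delta_n(s),(1+\Sigma_n)^{-1/4}\}$. For part 3, take $\delta=\delta_n(s)$. In both cases $\delta$ is regular by Lemma~\ref{regular}. Apply Lemma~\ref{hyp} with $\lambda=1$, $y=0$, and $\tau$ so small that $\exp(C\tau^2)\le2$. The total variation distance between $\Pb_0$ and $\Pb_\circ$ is then at most $1/2$, while the two values of $r(0)$ differ by at least $c\tau\delta$. Under one of these laws, any estimator errs by at least $c\tau\delta/2$ with probability at least $1/4$. \eop

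\subsection*{Proof of Proposition \ref{unif}}
Here $S_n(\omega)=4n\sin^2(\omega/2)/\omega^2$. For $1\le k\le\sqrt n$, the integral of $1/(1+S_n)$ over $|\omega-2\pi k|\le\pi$ is of order $k/\sqrt n$. Over $|\omega|\le\pi$ it is $O(1/n)$. Thus $V_n(a,\dots,a)\asymp a^{p+2}/\sqrt n$ for $4\pi\le a\le\sqrt n$, which gives the order of $\delta_n(s)$.

For the upper bound, let $\delta=n^{-\beta/(4\beta+2p+3)}$ and let all entries of the bandwidth vector equal $a=\delta^{-1/\beta}$. We use the telescoping inversion for uniform errors \citep[see][]{GJ03}. For each $\psi$ in the definition of $\bM$ and $\bN$, put
\[
\psi^\sharp(x,t)=\sum_{k\ge1}\partial_t\psi(x,t-k).
\]
Then $\Eb\psi^\sharp(x,t+U_j)=\psi(x,t)$. We have $|\partial_t\psi(x,t)|\le Ca^{p+2}(1+a|t|)^{-2}$. Minkowski's inequality in $L_2[t,t+1]$ therefore gives $\Eb\psi^\sharp(x,t+U_j)^2\le Ca^{2p+3}$, uniformly in $(x,t)$.

Estimate $\Eb[Y^\iota\psi(Z)]$ by $n^{-1}\sum_j[Y_j^\iota]_{1/\delta}\,\psi^\sharp(X_j,W_j)$. The bias is at most $\delta\,\Eb[Y^2|\psi(Z)|]\le C\delta$. The variance is at most $C\delta^{-2}a^{2p+3}/n=C\delta^2$. So \eqref{mse} holds for these estimators, and the proof of part 1 of Theorem~\ref{main} applies. \eop

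\subsection*{Proof of Corollary \ref{cor}}
On $\mathcal F$, the functions $f$ and $rf$ are bounded and have smoothness $\beta$ near $0$. By interpolation, their lower order derivatives are bounded too. Hence $f$ is bounded below on a fixed square $D$, and $\|r\|_{s,D}$ is uniformly bounded. Thus $\mathcal F\subset\cP(s)$ for suitable $m,\varrho,B$, and Theorem~\ref{main} gives the first inequality.

Put $u_n=a_n^{(2\beta+1)/(2\beta+2)}$. For large $n$ we have $\max(u_n,\omega_0)<a_n/c_2$. Then \eqref{env} with $u=a_n/c_2$, together with \eqref{an}, gives
\[
V_n(u_n,u_n)=O(u_n^2a_n^{-1-2\beta})=O(u_n^{-2\beta}).
\]
A sufficiently large multiple $\delta$ of $u_n^{-\beta}$ therefore satisfies $V_n(\delta^{-1/s})\le\delta^2$. Hence $\delta_n(s)^2=O(u_n^{-2\beta})$, and $u_n^{-2\beta}=a_n^{1-2\beta-1/(\beta+1)}$.

Under \ref{E1}, the lower bound in Theorem~\ref{main} was proved with $\ell=1$. In that case $f=w$ is a product of Cauchy densities and $|Y|\le\sqrt2$. The product $rf$ is either $0$ or the Schwartz function $g_0$, whose H\"older norm of order $\beta$ on $\R^2$ is at most $C\tau$. Both laws belong to $\mathcal F$. \eop

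\subsection*{Proof of Theorem \ref{adapt}}
Write $\eta=\eta_n$ and $\Lambda=\Lambda_n$. We first check that
\begin{equation}\label{poly}
\eta\le\db(s)\le\eta^{1/m^2},\qquad s\in\mathcal S .
\end{equation}
The left inequality follows from the monotonicity of $V_n$. For the right one, we may assume $\eta<1$. With $\delta=\eta^{1/m^2}$ we have $\delta^{-1/s_i}\le\eta^{-1/m}$, so $\Lambda V_n(\delta^{-1/s})\le\Lambda\eta^2\le\eta\le\delta^2$.

\emph{Part 1.} Fix $(\iota,a,z)$, let $\Xi_j$ be as in Lemma~\ref{ridge}, and put $u=\sigma_a/\Lambda$. Here $\|\psi\ft\|_\infty\le1$. The variables $[\Xi_j]_u/u$ lie in $[-1,1]$, and their second moments sum to at most $B\Lambda$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ and Markov's inequality give, for $\kappa=d(2m+1)+2$,
\[
\Pb\Big(\Big|\sum_j\big([\Xi_j]_u-\Eb[\Xi_j]_u\big)\Big|>(B+\kappa)\sigma_a\Big)\le2e^{-\kappa\Lambda}.
\]
Clipping changes the mean of the sum by at most $BV_n(a)/u=B\sigma_a$. The bias in Lemma~\ref{ridge} is at most $B\sigma_a$, and rounding adds at most $\sigma_a$. Moreover $|\mathcal A|\le e^{dm\Lambda}$ and $|\mathcal G|\le e^{d(m+1)\Lambda}$. Hence the true law satisfies \eqref{fit} outside an event of probability at most $4e^{-2\Lambda}\le\eta^2$. By \eqref{poly}, that event contributes at most $4B^2\db(s)^2$ to the risk.

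Suppose that the true law fits, and let $(\tilde s,\tilde P)$ be the chosen pair. Then $\delta=\max\{\db(s),\db(\tilde s)\}\le2\db(s)$. If $\delta=1$, the bound $|\check r_n-r|\le2B$ suffices. Otherwise, round the entries of $\delta^{-1/s}$ and $\delta^{-1/\tilde s}$ down to powers of $2$, and call the results $a$ and $b$. By \eqref{poly} and \eqref{balance}, we have $a,b\in\mathcal A$ and $\sigma_a,\sigma_b\le\delta$.

Both laws fit, so the hypothesis of Lemma~\ref{stab} holds on $\mathcal G$. The gradients of $K_a*F$ and $K_b*F$ are bounded by $C\eta^{-m}$, and $\mathcal G$ has mesh $\eta^{m+1}$. The hypothesis thus extends to $D$ at a cost of $C\eta\le C\delta$. Lemma~\ref{stab} gives $\sup_{D/2}|\check r_n-r|\le C\delta$.

\emph{Part 2(a).} Now let $\delta=\db(s)$. It is regular by Lemma~\ref{regular}, and $e^\Lambda\le e\delta^{-m^2}$ by \eqref{poly}. Apply Lemma~\ref{hyp} with $\lambda=\Lambda$ at the points
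\[
y_k=\pi ke_1/b_1\in D/2,\qquad1\le k\le N=\lfloor\varrho b_1/(2\pi)\rfloor .
\]
The functions $0,r_{y_1},\dots,r_{y_N}$ are at least $c\tau\delta$ apart in supremum norm on $D/2$. By Jensen's inequality, the Kullback--Leibler divergence of each $\Pb_{y_k}$ from $\Pb_\circ$ is at most $C\tau^2\Lambda$.

If $\delta$ is below a sufficiently small constant, then $N\ge2$ and $\log N\ge c\Lambda$, because $b_1\ge\delta^{-1/m}$. For small $\tau$, the divergences are then at most $(\log N)/10$. By Fano's lemma \citep[Theorem 2.5]{Ts09}, any estimator errs by at least half the separation, under one of these laws, with probability at least an absolute constant. For the remaining values of $\delta$ we have $\Lambda\le C$, and the two-point argument in the proof of Theorem~\ref{main} applies.

\emph{Part 2(b).} Keep $\delta=\db(s)$, which tends to $0$ by \eqref{poly}. Choose $\nu>0$ such that $(1+\nu)/s_i'\le1/s_i-2\nu$ for all $i$. Since $p\ge1$, $V_n(a)$ is proportional to $a_1$. Hence, for large $n$,
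\[
\Lambda V_n(\delta^{-(1+\nu)/s'})\le\delta^{2\nu}\Lambda V_n(\delta^{-1/s})=\delta^{2+2\nu},
\]
so that $\db(s')\le\delta^{1+\nu}$. Apply Lemma~\ref{hyp} with $\lambda=\Lambda$, $y=0$, and a fixed $\tau$ such that $C\tau^2m^2\le\nu$. The law $P_\circ$ also belongs to $\cP(s')$, so $\Eb_\circ\widetilde r_n^{\,2}=O(\delta^{2+2\nu})$. As in the constrained risk inequality of \citet{BL96}, the Cauchy--Schwarz inequality gives
\[
|\Eb_0\widetilde r_n|\le(\Eb_\circ\widetilde r_n^{\,2})^{1/2}\exp(C\tau^2\Lambda/2)=O(\delta^{1+\nu/2}).
\]
Since $r_0(0)\ge c\tau\delta$, the squared bias under $P_0$ is at least $(c\tau\delta/2)^2$ for large $n$. \eop

\end{document}
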